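\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nq}[1]{\|#1\|_{L^q}}

\title{Instance-Optimal Entrywise Sampling for All Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to draw $s$ i.i.d.\ entries of a matrix $A$ so that the resulting unbiased sketch $B$ is close to $A$ in spectral norm. Achlioptas, Karnin and Liberty gave a distribution that nearly minimizes the matrix Bernstein \emph{bound} on $\|A-B\|$, for a class of matrices they call Data matrices. We give a distribution with three properties. First, it minimizes the \emph{error itself} up to a universal constant, for \emph{every} matrix and every budget. The error may be measured in expectation or by any prescribed moment of order at most $s$. Second, it is explicit, and it comes with a dimension-free formula for the optimal error. Third, it can be sampled in two passes over an arbitrarily ordered stream, and a variant attains the same error in one pass with no prior information about $A$. The change of benchmark matters: even on Data matrices, the Bernstein distribution can lose a factor of order $\sqrt{\log n}$.
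\end{abstract}

\section{Introduction}

A simple way to replace an $m\times n$ matrix $A$ by a sparse one is to sample it. Fix a distribution $p$ on the non-zero entries and draw $s$ of them independently. Each time $(i,j)$ is drawn, add $A_{ij}/(sp_{ij})$ to position $(i,j)$ of a matrix $B$ that starts at zero. Then $B$ has at most $s$ non-zeros, and $\E B=A$ if $p$ has full support. Which $p$ makes the spectral norm $\|A-B\|$ smallest?

Achlioptas, Karnin and Liberty~\cite{AKL} asked for a cheaply computable distribution that competes, on each input, with an oracle that knows all of $A$. They obtained a factor of $3$, with two qualifications. The input must be a \emph{Data matrix}, which mainly means that every row has at least the L1 norm of every column. And both competitors are scored by the upper bound that the matrix Bernstein inequality gives for them, not by the error they make.

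We remove both qualifications. Let $r_i$ and $c_j$ be the L1 norms of row $i$ and column $j$. Our distribution is
\begin{equation}\label{eq:intro}
 s\,p_{ij}=\frac{|A_{ij}|}{\zeta}\left[1+f\Big(\frac{r_i}{\zeta}\Big)+f\Big(\frac{c_j}{\zeta}\Big)+g\Big(\frac{|A_{ij}|}{\zeta}\Big)\right],
\end{equation}
where $f$ and $g$ are the elementary functions in~\eqref{eq:fg} and $\zeta$ is chosen to make the probabilities sum to one. Its error is $O(\zeta)$, and every distribution has error $\Omega(\zeta)$. The only exception occurs when it pays to spend most of the budget on a single entry. A one-dimensional search handles that case, so the final theorem covers all matrices.

Formula~\eqref{eq:intro} mixes L1 sampling, a row term, a column term, and a term that acts on large entries like L2 sampling with a logarithmic weight. The last term distinguishes a row whose mass sits in one entry from a row with the same mass spread over many entries. The first kind can need more samples than the second by a logarithmic factor. The Bernstein bound charges this factor to both.

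\section{Measure of Error and Related Work}\label{sec:past}

For a random matrix or scalar $Z$ and $q\ge1$, write $\nq{Z}=(\E\|Z\|^q)^{1/q}$. Define
\[
 \err_q(p)=\nq{A-B},\qquad \opt_q(A,s)=\inf_p\,\err_q(p),
\]
where $p$ ranges over the distributions whose support is the set of non-zero entries of $A$. The case $q=1$ is the expected error. The case $q=\log(1/\delta)$ corresponds to failure probability $\delta$, since Markov's inequality gives $\|A-B\|\le \ee\cdot\err_q(p)$ with probability at least $1-\delta$. We also treat the $(1-\delta)$-quantile itself, in Theorem~\ref{thm:quantile}.

Entrywise sparsification goes back to Achlioptas and McSherry~\cite{AM}, who used probabilities essentially proportional to $A_{ij}^2$. Arora, Hazan and Kale~\cite{AHK} analyzed an L1 scheme, and Drineas and Zouzias~\cite{DZ} brought in the matrix Bernstein inequality~\cite{Tropp}. The benchmark of~\cite{AKL} is the least error $\eps_1(p)$ that this inequality certifies with probability $1-\delta$. Up to constants,
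\begin{equation}\label{eq:bern}
 \eps_1(p)\asymp \sigma(p)\sqrt{\frac{\log((m+n)/\delta)}{s}}+R(p)\,\frac{\log((m+n)/\delta)}{s},
\end{equation}
where $\sigma(p)^2$ and $R(p)$ are the matrix variance and the largest norm of the error of a one-sample sketch.

Kundu, Drineas and Magdon-Ismail~\cite{KDM} later optimized a Bernstein bound over mixtures of the L1 and L2 distributions. Braverman, Krauthgamer, Krishnan and Sapir~\cite{BKKS} combined an L1 term, a row term and a column term, and so extended the sample bound of~\cite{AKL} to all matrices. Our symmetric treatment of rows and columns follows theirs. Their lower bound applies to all sparse approximations, but concerns a worst-case matrix. We know of no earlier result that gives a constant competitive ratio for the true error on every input.

Such a result needs norm estimates without logarithmic slack. These are known for i.i.d.\ entries~\cite{Seginer} and for Gaussian entries with arbitrary variances~\cite{BvH,LvHY}. Recently Meller~\cite{Meller}, extending an argument of Fang for random signs, obtained them for independent entries whose $L^{2k}$ and $L^k$ norms are uniformly comparable. Rarely sampled entries violate that condition, so we prove the estimate we need directly.

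\section{Our Approach}\label{sec:approach}

A \emph{line} is a row or a column. We view the non-zero positions $e=(i,j)$ of a matrix $M$ as the edges of a bipartite graph on the lines. Write $a_e=|M_e|$, $r_v=\sum_{e\ni v}a_e$ for a line $v$, and $\|M\|_1=\sum_e a_e$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Logarithms are natural.

We first solve a Poisson version of the problem, in which the entries are independent. Let $S_\nu$ be the sum of a Poisson$(\nu)$ number of independent uniform signs. Given \emph{intensities} $\lambda_e>0$, let $X(M,\lambda)$ have independent entries
\[
 X_e=w_eS_{\lambda_e},\qquad w_e=a_e/\lambda_e,\qquad \sigma_e^2:=\E X_e^2=\lambda_ew_e^2=a_ew_e ,
\]
and zeros wherever $M$ has zeros. Here $\lambda_e$ plays the role of $sp_e$. For a real budget $u>0$ put
\[
 \Phi(M,\lambda)=\nq{X(M,\lambda)},\qquad \Phi^*(M,u)=\inf\Big\{\Phi(M,\lambda):\sum_e\lambda_e=u\Big\}.
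\]

The following calculation only motivates the definitions. Suppose we aim for error $1$ using weights $w_e=1/\kappa$. An entry of magnitude $x$ has a large error with probability roughly $(1+1/x)^{-\kappa}$. A line of L1 norm $x\le\kappa$ has a large error if it receives many more than $\kappa^2$ samples, which has probability roughly $(x/\ee\kappa)^{\kappa^2}$. Allowing each of these events a polynomially small probability and solving for $\kappa$ suggests
\begin{equation}\label{eq:fg}
\begin{gathered}
 \ell(x)=q+\log\Big(1+\frac{\sqrt u}{1+x}\Big),\qquad L=\ell(0),\\
 f(x)=\sqrt{\frac{L}{\log(1+L/x^2)}},\qquad g(x)=\frac{\ell(x)}{\log(1+1/x)} .
\end{gathered}
\end{equation}
We show that lines and single entries are the only obstacles to a small norm, and that no allocation of the budget avoids them more cheaply.

We use symmetrization, the contraction principle, L\'evy's inequalities and Gaussian concentration as in~\cite{LT}. Beyond such standard tools, we need one result.

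\begin{theorem}[Lata{\l}a, van Handel and Youssef]\label{thm:gauss}
Let $G$ have independent centered Gaussian entries with standard deviations $\sigma_e$, listed in decreasing order as $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$. For $q\ge1$,
\[
 \nq{G}\le C\max_v\Big(\sum_{e\ni v}\sigma_e^2\Big)^{1/2}+C\max_t\,\sigma_{(t)}\sqrt{q+\log t}.
\]
\end{theorem}

For $q=1$ this is~\cite[Theorem 1.1]{LvHY} applied to $\left(\begin{smallmatrix}0&G\\G^T&0\end{smallmatrix}\right)$, in which the $i$-th largest row maximum of the standard deviations is at most $\sigma_{(\lceil i/2\rceil)}$. Gaussian concentration adds $C\sigma_{(1)}\sqrt q$ for general $q$.

\section{The Distribution and Statement of Results}\label{sec:results}

A matrix with one non-zero entry is reproduced exactly by sampling, so we assume that $A$ has at least two. Algorithm~\ref{alg:main} compares the distribution~\eqref{eq:intro} with a short list of alternatives that give most of the budget to the largest entry. Each call of \textsc{Intensities} is a binary search, because $F$ is strictly decreasing (Lemma~\ref{lem:fg}).

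\begin{algorithm}[ht]
\caption{Choose a sampling distribution for $A$}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Input:} $A\in\R^{m\times n}$, budget $s$, moment $q\in[1,s]$
\State Let $d$ be the position of a largest entry, $a_d=|A_d|$, and $A'$ the matrix $A$ with that entry zeroed
\State List the candidate $p=\lambda(A,s)/s$, with score $\tau(A,s)$
\State $u_0\leftarrow\ee^{-q}\|A'\|_1/\|A\|_1$
\For{$u=s/2,\,s/4,\dots$ as long as $u>u_0/2$}
 \State List the candidate with $p_d=1-u/s$ and $p_e=\lambda_e(A',u)/s$ for $e\ne d$
 \State Give it the score $\tau(A',u)+(u/s)\,\tau([a_d],u)$ \Comment{$[a_d]$ is a $1\times1$ matrix}
\EndFor
\State {\bf Output:} a candidate $p$ of least score, and its score $\Psi$
\Statex\hrulefill
\Function{Intensities}{$M,u$}
 \State Define $f,g$ by~\eqref{eq:fg}
 \State Define $\lambda_e(\zeta)=(a_e/\zeta)\big[1+\sum_{v\in e}f(r_v/\zeta)+g(a_e/\zeta)\big]$ and $F(\zeta)=\sum_e\lambda_e(\zeta)$
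 \State Find $\zeta=\zeta(M,u)$ with $F(\zeta)=u$
 \State {\bf return} $\lambda(M,u)=(\lambda_e(\zeta))_e$ and $\tau(M,u)=\zeta\cdot\min\{1,u\}^{1/q}$
\EndFunction
\end{algorithmic}
\end{algorithm}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every matrix $A$, every integer $s\ge1$ and every $q\in[1,s]$, the output of Algorithm~\ref{alg:main} satisfies
\[
 c\,\Psi\le\opt_q(A,s)\le\err_q(p)\le C\,\Psi .
\]
In particular, $\err_q(p)\le C\opt_q(A,s)$.
\end{theorem}

The next statement puts the guarantee in the terms of~\cite{AKL}.

\begin{corollary}\label{cor}
Let $\ee^{-s}\le\delta\le1/\ee$, $q=\log(1/\delta)$ and $L=\log((1+\sqrt s)/\delta)$. For every $A$, with probability at least $1-\delta$, the sketch drawn from the output $p$ satisfies both $\|A-B\|\le C\inf_{p'}\eps_1(p')$ and
\[
 \|A-B\|\le C\sqrt{\frac{\sum_v r_v^2+L\|A\|_F^2}{s}}+\frac{CL\|A\|_1}{s}.
\]
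\end{corollary}

In the Bernstein estimates of~\cite{AKL,BKKS}, the squared line norms are multiplied by a logarithm of the dimension. Here the logarithm under the root multiplies only the smaller quantity $\|A\|_F^2$, and it does not involve the dimension.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}\hline
Citation & Matrices & Compared with & Loss\\\hline
\cite{AKL} & Data matrices & best Bernstein bound for the input & $3$\\\hline
\cite{BKKS} & all & worst-case sparsity & logarithmic factors\\\hline
This paper & all & best true sampling error for the input & $O(1)$\\\hline
\end{tabular}
\end{center}

Our constant is much larger than $3$, and we have not tried to optimize it. As in~\cite{AKL}, the competitors are the distributions for sampling with replacement. We make no claim of optimality among all sparse approximations.

Suppose next that the non-zeros arrive one at a time in arbitrary order. Let $b$ be the number of distinct binary exponents among them. We count arithmetic operations and draws from standard distributions at unit cost.

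\begin{theorem}\label{thm:stream}
Let $1\le q\le s$. Each of the following tasks can be done with no prior information on $A$, in space $O(m+n+b)+\tilde O(qs)$, with $O(1)$ operations per non-zero during a pass.
\begin{enumerate}
\item In two passes, draw $s$ i.i.d.\ samples from a distribution $p$ with $\err_q(p)\le C\opt_q(A,s)$.
\item In one pass, produce an unbiased sketch $B$ with at most $s+1$ non-zeros in expectation and $\nq{A-B}\le C\opt_q(A,s)$.
\end{enumerate}
\end{theorem}

Here $\tilde O$ hides logarithmic factors, including those of the reservoir sampler of~\cite{AKL}.

Finally, let $Q_\delta(p)=\inf\{\eps:\Pr[\|A-B\|>\eps]\le\delta\}$, where $p$ may now ignore some entries. For a set $K$ of positions, let $A_K$ agree with $A$ on $K$ and vanish elsewhere.

\begin{theorem}\label{thm:quantile}
For $\ee^{-s}\le\delta\le1/20$ and $q=\log(1/\delta)$,
\[
 \inf_pQ_\delta(p)\asymp\min_{K}\big\{\|A-A_K\|+\opt_q(A_K,s)\big\},
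\]
where $K$ ranges over the non-empty sets of non-zero positions.
\end{theorem}

So the best quantile is attained, up to a constant, by discarding some entries and running Algorithm~\ref{alg:main} on the rest. We do not give an efficient way to choose $K$. Section~\ref{sec:examples} shows that the choice must depend on the signs of the entries. Theorems~\ref{thm:stream} and~\ref{thm:quantile} are proved in the appendices.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We show that $\Phi^*(M,u)\asymp\tau(M,u)$ and then return to a fixed number of samples. Two elementary lemmas are used throughout.

\begin{lemma}\label{lem:fg}
The functions $f$ and $g$ are non-decreasing, so $F(t\zeta)\le F(\zeta)/t$ for $t\ge1$. They satisfy
\begin{equation}\label{eq:size}
 x\le f(x)\le x+\sqrt L,\qquad qx\le g(x)\le(1+x)\ell(x).
\end{equation}
Moreover, for $w>0$,
\begin{equation}\label{eq:key}
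 w\le\frac1{f(x)}\ \Rightarrow\ xw\,\ee^{Lw^2/4}\le1,\qquad\quad
 w\le\frac1{g(x)}\ \Rightarrow\ xw\,\ee^{\ell(x)w/2}\le\frac1{\ell(x)} .
\end{equation}
\end{lemma}
\begin{proof}
We use $y/(1+y)\le\log(1+y)\le y/\sqrt{1+y}$, which gives~\eqref{eq:size} at once. Clearly $f$ increases. The logarithmic derivative of $\ell$ is at least $-1/(1+x)$. That of $1/\log(1+1/x)$ equals $[x(1+x)\log(1+1/x)]^{-1}\ge1/(1+x)$. So $g$ is non-decreasing.

It suffices to check~\eqref{eq:key} at the largest allowed $w$. Let $\theta(y)=y^{-1}\sqrt{1+y}\,\log(1+y)\le1$. The two left sides are then $\theta(L/x^2)^{1/2}$ and $\theta(1/x)/\ell(x)$.
\end{proof}

\begin{lemma}\label{lem:mono}
For convex $\psi$, the quantity $\E\psi(X(M,\lambda))$ does not increase when intensities are raised or entries of $M$ are zeroed. Also $\Phi(M,\lambda/2)\le2\Phi(M,\lambda)$.
\end{lemma}
\begin{proof}
View $(S_\nu)_{\nu\geq 0}$ as a compound Poisson process. For $\nu\le\nu'$ we have $\E[S_\nu/\nu\mid S_{\nu'}]=S_{\nu'}/\nu'$, and $\E S_\nu=0$. Jensen's inequality gives the first claim. If $X_1,X_2$ are independent copies of $X(M,\lambda/2)$, their sum is distributed as $2X(M,\lambda)$, and $\nq{X_1}\le\nq{X_1+X_2}$.
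\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{lem:trace}
Let $k\ge1$ be an integer and let $X$ have independent entries $w_eS_{\lambda_e}$ with $0<w_e\le1$. Put $\sigma_e^2=\lambda_ew_e^2$ and $\Sigma=\sum_e\sigma_e^2$. Suppose that
\[
 \text{\rm(i)}\ \ \sum_{e\ni v}\sigma_e^2\,\ee^{kw_e^2}\le1\ \text{ for all lines }v,\qquad
 \text{\rm(ii)}\ \ \sigma_e^2\,\ee^{3kw_e}\le\frac1k\ \text{ for all }e.
\]
Then $\E\|X\|^{2k}\le C^k\,\Sigma$.
\end{lemma}
\begin{proof}
By the triangle inequality we may treat the entries with $w_e\le k^{-1/2}$ and those with $w_e>k^{-1/2}$ separately. In each case let $H=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. Then $\|X\|^{2k}\le\tr H^{2k}$, which is a sum over closed walks of length $2k$ on the lines.

\medskip\noindent{\bf Small weights.} We use the compression argument of Bandeira and van Handel~\cite{BvH}. Fix $e$ and an integer $1\le j\le k$, and let $t=\sqrt{jk}\le k$. Then $\E\cosh(tX_e)=\ee^z$, where
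\[
 z=\lambda_e(\cosh(tw_e)-1)\le\tfrac12\,jk\,\sigma_e^2\,\ee^{tw_e}.
\]
Hypothesis (ii) gives $z\le j/2$, and $w_e\le k^{-1/2}$ gives $z\le\frac12jk\sigma_e^2\ee^{\sqrt j}$. For a standard Gaussian $\gamma$ we have $(2j)!=2^jj!\,\E\gamma^{2j}$. Hence
\[
 \E X_e^{2j}\le(2j)!\,t^{-2j}\,z\ee^z\le(k\sigma_e^2)\,(C/k)^j\,\E\gamma^{2j}.
\]
Only walks that use each of their edges an even number $2j_e$ of times contribute. Therefore
\[
 \E\tr H^{2k}\le(C/k)^k\sum_{\text{such walks}}\ \prod_{e\text{ used}}(k\sigma_e^2)\,\E\gamma^{2j_e}.
\]

The \emph{shape} of a walk is obtained by renaming its vertices $1,2,\dots$ in order of first appearance. Fix a shape, say with $h$ vertices, so that $h\le k+1$. We sum $\prod_e(k\sigma_e^2)$ over the walks of this shape. Drop the factors of edges that do not discover a vertex, which are at most $1$ by (ii). Then sum out the vertices $h,h-1,\dots,3$ using (i), and finally the first edge. The result is at most $2\Sigma k^{h-1}$.

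Let $W$ be the symmetric $2k\times2k$ matrix with independent standard Gaussians on and above the diagonal. All terms in the walk expansion of $\E\tr W^{2k}$ are non-negative, and our shape occurs there $(2k)!/(2k-h)!\ge k^{h}$ times. Since $\E\tr W^{2k}\le2k\,\E\|W\|^{2k}\le(Ck)^k$, we get
\[
 \E\tr H^{2k}\le2\Sigma\,(C/k)^k\,\E\tr W^{2k}\le C^k\Sigma .
\]

\noindent{\bf Large weights.} We encode the walks, in the manner of F\"uredi and Koml\'os~\cite{FK}. The $j$-th cumulant of $X_e$ is $\lambda_ew_e^j$ for even $j$ and zero for odd $j$. So
\begin{equation}\label{eq:cumulant}
 \E\tr H^{2k}=\sum_{(\text{walk},\,\mathcal P)}\ \prod_{\beta\in\mathcal P}\lambda_\beta w_\beta^{|\beta|}.
\end{equation}
Here $\mathcal P$ is a partition of the $2k$ steps into blocks of even size. All steps of a block $\beta$ traverse the same edge, and $\lambda_\beta,w_\beta,\sigma_\beta$ refer to that edge.

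Call a step \emph{new} if it reaches a vertex for the first time. A block contains at most one new step. The blocks that contain one form a spanning tree $T$ of the visited vertices, with at most $k$ edges. Root $T$ at the start of the walk and order children by time of discovery. We regard $T$ as an abstract plane tree together with an injective map $\varphi$ from its vertices to the lines. Call the other blocks \emph{shortcuts}. Fix $T$ and $\varphi$.

A shortcut is specified by a pair of vertices of $T$ and a set of times. By (ii) and $w_e>k^{-1/2}$,
\[
 \sum_{\beta\subseteq[2k]}\lambda_ew_e^{|\beta|}\le\lambda_e\ee^{2kw_e}\le\frac{\ee^{-kw_e}}{kw_e^2}\le\ee^{-\sqrt k}.
\]
So all possible shortcuts have total weight at most $k^2\ee^{-\sqrt k}\le5$. The sum, over all sets of shortcuts, of the product of their weights is then at most $\ee^5$.

Now fix the shortcuts as well. The direction of each shortcut step is determined, because the walk alternates between rows and columns. The other steps move along $T$. They fall into maximal runs of consecutive steps, and the first and last vertex of each run are determined. A step in a run that is not new is called \emph{homeward} if it decreases the distance in $T$ to the last vertex of the run, and \emph{free} otherwise. There are at most $3^{2k}$ ways to assign the three types. A new step goes to the first unvisited child of the current vertex, and a homeward step also has only one possible destination. So, given the types, the walk and $\mathcal P$ are determined by the edge of $T$ taken at each free step.

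Suppose a tree block $\beta$ contains $h_\beta$ free steps. After each of them the run must cross the same edge back, and this next crossing is homeward. The block also contains a new step. Hence $|\beta|\ge2h_\beta+1$, and since $|\beta|$ is even, $|\beta|\ge2h_\beta+2$. As $w_\beta\le1$,
\[
 \lambda_\beta w_\beta^{|\beta|}\le\sigma_\beta^2\,(w_\beta^2)^{h_\beta}.
\]
There are at most $k$ free steps. Summing $\prod_{\beta\in T}(w_\beta^2)^{h_\beta}$ over the edges they take therefore gives at most $(1+\sum_{\beta\in T}w_\beta^2)^k\le\prod_{\beta\in T}\ee^{kw_\beta^2}$. Thus~\eqref{eq:cumulant} is at most
\[
 \ee^5\,9^k\sum_T\sum_\varphi\prod_{\beta\in T}\sigma_\beta^2\,\ee^{kw_\beta^2}.
\]
For each $T$, sum out leaves using (i) until one edge remains. That edge contributes at most $2\ee^k\Sigma$. There are at most $4^k$ plane trees with between $1$ and $k$ edges, which completes the proof.
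\end{proof}

\begin{lemma}\label{lem:upper}
Let $M$ and $u>0$ satisfy $F(1)\le u$. Let $\lambda$ be intensities with $\sum_e\lambda_e\le u$ and
\[
 w_e\le\min\{1,1/g(a_e)\}\ \text{ for all }e,\qquad \sum_{e\ni v}\sigma_e^2\,\ee^{Lw_e^2/4}\le2\ \text{ for all }v .
\]
Then $\Phi(M,\lambda)\le C\min\{1,u\}^{1/q}$.
\end{lemma}
\begin{proof}
From $F(1)\le u$ and~\eqref{eq:size} we get $\sum a_e\le u$ and $\sum a_e^2\le u$. Write $X(M,\lambda)=X_0+X_1$, where $X_0$ holds the positions with $a_e\le u^{1/4}$.

For these positions $\ell(a_e)\ge L/2$, because $1+y^2/(1+y)\ge\sqrt{1+y^2}$ for $y=u^{1/4}$. So~\eqref{eq:key} gives $\sigma_e^2\ee^{Lw_e/4}\le2/L$. It follows that $X_0/24$ satisfies the hypotheses of Lemma~\ref{lem:trace} with $k=\lceil L\rceil\le2L$. Hence $\E\|X_0\|^{2k}\le C^ku$. Note that $2k\ge\max\{q,\log u\}$. For $u\ge1$ this gives $\nq{X_0}\le C$. For $u<1$ we have $\Pr[X_0\ne0]\le u$, and H\"older's inequality gives
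\[
 \E\|X_0\|^q\le u^{1-q/2k}(C^ku)^{q/2k}=C^{q/2}u .
\]

If $X_1$ has any positions, then $u>1$. There are at most $\sqrt u$ of them, and each has $a_e>1$ and $\lambda_e\ge qa_e^2\ge q\sqrt u$. Let $N_e$ be the number of signs in $X_e$, and let $\Gamma=\max N_e/\lambda_e$ over these positions. For $t\ge\ee^2$, the Poisson Chernoff bound gives $\Pr[\Gamma\ge t]\le\sqrt u\,\ee^{-tq\sqrt u}\le\ee^{-tq}$. Thus $\nq{\sqrt\Gamma}\le C$.

Condition on the counts and replace the signs by standard Gaussians, at the cost of a factor $\sqrt{\pi/2}$. Entry $e$ becomes a Gaussian with standard deviation $w_e\sqrt{N_e}\le\sqrt\Gamma\,\sigma_e$. By the contraction principle, $\nq{X_1}\le C\nq G$, where $G$ has independent $N(0,\sigma_e^2)$ entries at the positions of $X_1$. The $t$-th largest $a_e$ is at most $\sqrt{u/t}$. Since $1+a_e\le2a_e$ and $\sigma_e^2\le1/\ell(a_e)$, we obtain
\[
 \sigma_{(t)}^2\le\frac1{q+\log(1+\sqrt t/2)} .
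\]
The variances in each line sum to at most $2$. Theorem~\ref{thm:gauss} now gives $\nq G\le C$.
\end{proof}

By~\eqref{eq:key}, the intensities $\lambda_e(1)$ of Algorithm~\ref{alg:main} satisfy the hypotheses of Lemma~\ref{lem:upper} whenever $F(1)\le u$, with line sums at most $1$. Rescaling $M$ gives
\begin{equation}\label{eq:upper}
 F(\zeta)\le u\quad\Longrightarrow\quad\Phi(M,\lambda(\zeta))\le C\zeta\min\{1,u\}^{1/q}.
\end{equation}

\subsection{The lower bound}

For $\nu\ge1$ we have $\E S_\nu^2=\nu$ and $\E S_\nu^4=3\nu^2+\nu\le4\nu^2$. The Paley--Zygmund inequality and symmetry give
\begin{equation}\label{eq:PZ}
 \Pr[S_\nu\ge\sqrt\nu/2]\ge1/16\qquad(\nu\ge1).
\end{equation}

\begin{lemma}\label{lem:tail}
There is a constant $C_0$ such that $\Pr[S_{a\kappa}\ge2\kappa]\ge\frac1{16}(1+1/a)^{-C_0\kappa}$ for all $a>0$ and $\kappa\ge1$.
\end{lemma}
\begin{proof}
Write $S_{a\kappa}$ as a sum of $h$ independent copies of $S_\nu$, with $\nu=a\kappa/h$.

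If $a\le5$, take $h=\lceil2\kappa\rceil\le3\kappa$, so that $a/3\le\nu\le5/2$. Each copy is at least $1$ with probability at least $\nu\ee^{-\nu}/2\ge a/80\ge(1+1/a)^{-C}$, and the claim follows.

If $a>5$, take $h=\lceil16\kappa/a\rceil$. Then $\nu\ge1$ and $h\sqrt\nu/2\ge2\kappa$. By~\eqref{eq:PZ} the probability is at least $16^{-1-16\kappa/a}$, and $1/a\le2\log(1+1/a)$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\sum_e\lambda_e=u$, then $\Phi(M,\lambda)\ge c\,\tau(M,u)$.
\end{lemma}
\begin{proof}
Write $X=X(M,\lambda)$ and $\Phi=\nq X$. Let $\theta=\|M\|_1/(2u)$. The entries with $w_e<\theta$ have L1 mass at most $\theta u=\|M\|_1/2$. Zero them, and raise the other intensities to $a_e/\theta$. The new random matrix is $\theta$ times an integer matrix, and its total intensity is at least $u$. It is non-zero with probability at least $(1-\ee^{-u})/2\ge\min\{1,u\}/4$. By Lemma~\ref{lem:mono},
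\begin{equation}\label{eq:l1}
 \Phi\ge\frac{\|M\|_1}{8u}\min\{1,u\}^{1/q}.
\end{equation}

Suppose first that $u\le\ee^{-q}$, so $L\le2q$. At $\zeta=\|M\|_1/u$ all arguments of $f$ and $g$ are at most $\ee^{-q}$. There $f\le1$ and $g\le2$, so $u\le F(\zeta)\le5u$. By Lemma~\ref{lem:fg},
\begin{equation}\label{eq:smallu}
 \|M\|_1/u\le\zeta(M,u)\le5\|M\|_1/u\qquad(u\le\ee^{-q}),
\end{equation}
and~\eqref{eq:l1} proves the lemma in this case.

Now let $u>\ee^{-q}$, and scale $M$ so that $\Phi=\ee^{-4}$. By Lemma~\ref{lem:fg} it suffices to show that
\begin{equation}\label{eq:goal}
 F(1)=\|M\|_1+\sum_vr_vf(r_v)+\sum_ea_eg(a_e)\le Cu .
\end{equation}
By~\eqref{eq:l1}, the first term is at most $u$. We charge each remaining term either to the intensity it receives or to its risk of causing a large error.

Let $Z_1,Z_2,\dots$ be independent with $0\le Z_i\le\|X\|$, and put $\pi_i=\E(Z_i-1)_+$. Pointwise,
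\[
 \sum_i(Z_i-1)_+\,\mathbf 1\{Z_j\le1\text{ for all }j\ne i\}\le\|X\|^q .
\]
The $i$-th indicator is independent of $Z_i$ and has mean at least $\Pr[\|X\|\le1]\ge1/2$. So $\sum_i\pi_i\le2\ee^{-4q}$. Also $\ee^{2L}=\ee^{2q}(1+\sqrt u)^2\le4\ee^{3q}u$. Therefore
\begin{equation}\label{eq:risk}
 \pi_i\le1/25\ \text{ for all }i,\qquad \ee^{2L}\sum_i\pi_i\le3u .
\end{equation}
We apply this to three families: the Euclidean norms of the rows of $X$, those of the columns, and the numbers $|X_e|$. Write $\pi_v$ and $\pi_e$ accordingly.

\medskip\noindent{\bf Lines.} Fix a non-zero line $v$, and let $r=r_v$ and $\Lambda=\sum_{e\ni v}\lambda_e$. We claim that
\begin{equation}\label{eq:line}
 rf(r)\le100(r+2\Lambda)+12\,\ee^{2L}\pi_v .
\end{equation}
Put $\kappa=f(r)/100$. The claim is clear unless $\kappa>\max\{1,2\Lambda/r\}$, so assume this. The entries of the line with $w_e<1/\kappa$ have mass at most $\Lambda/\kappa<r/2$. Zero them, and raise the other intensities to $\kappa a_e$. By Lemma~\ref{lem:mono}, this does not increase $\pi_v$.

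The squared norm of the line is now $V/\kappa^2$, where $V=\sum_e S_{\kappa a_e}^2$ has independent terms. The total number $N$ of signs is Poisson with mean $\nu\ge\kappa r/2$. Given the counts, $V$ has mean $N$ and second moment at most $3N^2$. By Paley--Zygmund, $V\ge N/2$ with conditional probability at least $1/12$. Hence
\[
 \pi_v\ge\tfrac1{12}\Pr[N\ge8\kappa^2].
\]

If $r^2>L$, then $f(r)\le r/\sqrt{\log2}$, so $\nu\ge40\kappa^2$. Chebyshev's inequality then gives $\pi_v\ge0.9/12$, contradicting~\eqref{eq:risk}. So $r^2\le L$ and $f(r)\le\sqrt{L/\log2}$. Let $h=\lceil8\kappa^2\rceil\le9\kappa^2$. Then $h/\nu\le18\kappa/r\le\sqrt L/r\le L/r^2$. Splitting $N$ into $h$ independent Poisson variables,
\[
 \Pr[N\ge h]\ge(1-\ee^{-\nu/h})^h\ge(1+h/\nu)^{-h}\ge(1+L/r^2)^{-f(r)^2}=\ee^{-L}.
\]
Thus $rf(r)\le2L\le\ee^L\le12\,\ee^{2L}\pi_v$, proving~\eqref{eq:line}.

\medskip\noindent{\bf Entries.} Fix $e$ and let $a=a_e$. We claim that
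\begin{equation}\label{eq:entry}
 ag(a)\le C_0(a+\lambda_e)+64\,\ee^{2L}\pi_e .
\end{equation}
Put $\kappa=g(a)/C_0$. We may assume that $\kappa>\max\{1,\lambda_e/a\}$. Raising the intensity to $a\kappa$ and applying Lemma~\ref{lem:tail} gives $\pi_e\ge\ee^{-\ell(a)}/16$. Raising it instead to $1+u$ and applying~\eqref{eq:PZ} gives $\ee^{-4}\ge\E|X_e|\ge a/(16\sqrt{1+u})$. So $a\le1+\sqrt u$, and
\[
 (1+a)\ee^{\ell(a)}=\ee^q(1+a+\sqrt u)\le2\ee^L .
\]
By~\eqref{eq:size}, $ag(a)\le(1+a)^2\ee^{\ell(a)}\le4\ee^{2L-\ell(a)}\le64\,\ee^{2L}\pi_e$, proving~\eqref{eq:entry}.

\medskip
Sum~\eqref{eq:line} over the lines and~\eqref{eq:entry} over the entries. With~\eqref{eq:risk}, $\|M\|_1\le u$ and $\sum\lambda_e=u$, this gives~\eqref{eq:goal}.
\end{proof}

Combining~\eqref{eq:upper} and Lemma~\ref{lem:lower}, for every non-zero $M$ and every $u>0$,
\begin{equation}\label{eq:poisson}
 \Phi^*(M,u)\asymp\Phi(M,\lambda(M,u))\asymp\tau(M,u).
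\end{equation}

\subsection{A fixed number of samples}

\begin{lemma}\label{lem:transfer}
Let $1\le q\le s$ and let $p$ be a distribution with full support on the non-zeros of $A$.
\begin{enumerate}
\item[(a)] $\err_q(p)\le4\Phi(A,sp)$.
\item[(b)] If $p_e\le1/2$ for all $e$, then $\err_q(p)\ge c\,\Phi(A,sp)$.
\item[(c)] If $p_e\ge1/2$, let $u=s(1-p_e)$ and let $A^{-e}$ be $A$ with entry $e$ zeroed. Then
\[
 \err_q(p)\asymp\Phi(A^{-e},sp)+\frac{a_e}s\,\nq{S_u}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_1,V_2,\dots$ be i.i.d.\ centered random matrices, and let $N$ be an independent Poisson$(s)$ variable. The function $j\mapsto\nq{\sum_{t\le j}V_t}$ is non-decreasing and subadditive. Also $\Pr[N\ge s]\ge1/2$, and $\nq{1+N/s}\le(\E\ee^N)^{1/s}=\ee^{\ee-1}$ because $q\le s$. Hence
\begin{equation}\label{eq:depoisson}
 \textstyle\frac12\nq{\sum_{t\le s}V_t}\le\nq{\sum_{t\le N}V_t}\le6\nq{\sum_{t\le s}V_t}.
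\end{equation}

Write $B=\sum_{t\le s}Y_t$, where $Y_t$ is the contribution of the $t$-th draw. Let $Y_t'$ be independent copies and $\xi_t$ independent signs. Unmarked sums run over $t\le s$. Put
\[
 D=\textstyle\nq{\sum(Y_t-Y_t')}=\nq{\sum\xi_t(Y_t-Y_t')}.
\]
Then $\err_q(p)\le D\le2\err_q(p)$, and $D\le2\nq{\sum\xi_t(Y_t-y)}$ for every fixed matrix $y$. The sum $\sum_{t\le N}\xi_tY_t$ is distributed as $X(A,sp)$. Taking $y=0$ proves (a).

For (b), choose unit vectors with $x^TAz=\|A\|$, and obtain $\tilde x,\tilde z$ by giving their coordinates independent random signs. Given $Y_1$, the copy $Y_1'$ occupies another position with probability at least $1/2$. In that case $x^TY_1z$ and $x^TY_1'z$ are multiplied by independent signs, so the average of $|\tilde x^T(Y_1-Y_1')\tilde z|$ over the signs is at least $|x^TY_1z|$. Hence for some fixed $\tilde x,\tilde z$,
\[
 \E|\tilde x^T(Y_1-Y_1')\tilde z|\ge\tfrac12\E|x^TY_1z|\ge\|A\|/(2s).
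\]
By symmetry and Jensen's inequality,
\[
 D\ge\textstyle\nq{\sum\xi_t\,|\tilde x^T(Y_t-Y_t')\tilde z|\,}\ge\frac{\|A\|}{2s}\nq{\sum\xi_t}.
\]
Jensen's inequality also gives $\nq{\sum\xi_t(Y_t-A/s)}\le D$. So $\nq{\sum\xi_tY_t}\le3D$, and~\eqref{eq:depoisson} proves (b).

For (c), let $y$ be the value of $Y_t$ when $e$ is drawn, so that $a_e/s\le\|y\|\le2a_e/s$. Drop the terms with $Y_t'\ne y$ and then average over the $Y_t'$. This gives
\[
 D\ge\textstyle\nq{\sum\xi_t\mathbf 1\{Y_t'=y\}(Y_t-y)}\ge\frac12\nq{\sum\xi_t(Y_t-y)}.
\]
By~\eqref{eq:depoisson}, $\err_q(p)\asymp\nq Z$ for $Z=\sum_{t\le N}\xi_t(Y_t-y)$. Draws of $e$ contribute nothing to $Z$. So $Z=X'-Sy$, where $X'$ is distributed as $X(A^{-e},sp)$ and $S$ as $S_u$. Entry $e$ of $Z$ has magnitude $|S|\,\|y\|$. Thus $|S|\,\|y\|\le\|Z\|$ and $\|X'\|\le2\|Z\|$, while $\|Z\|\le\|X'\|+|S|\,\|y\|$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
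Since $\Phi^*([a_d],u)=a_d\nq{S_u}/u$, equation~\eqref{eq:poisson} shows that the candidate indexed by $u$ has score comparable to
\[
 J(u)=\Phi^*(A',u)+\frac{a_d}{s}\nq{S_u}.
\]
By~\eqref{eq:poisson} and parts (a) and (c) of Lemma~\ref{lem:transfer}, the error of every candidate is at most $C$ times its score. It remains to show that $\err_q(p)\ge c\Psi$ for an arbitrary $p$.

If all $p_e\le1/2$, part (b) and~\eqref{eq:poisson} give $\err_q(p)\ge c\,\tau(A,s)\ge c\Psi$.

Suppose that $p_e>1/2$ for some $e\ne d$. Then $p_e\ge p_d$ and $a_e\le a_d$. By Lemma~\ref{lem:mono}, entry $e$ of $X(A,sp)$ has $L^q$ norm at most that of entry $d$. So $\Phi(A,sp)\le2\Phi(A^{-e},sp)$, and part (c) again gives $\err_q(p)\ge c\,\tau(A,s)$.

Finally, suppose that $p_d>1/2$, and let $u=s(1-p_d)<s/2$. Part (c) gives $\err_q(p)\ge cJ(u)$. Let $u_1\in(u_0/2,u_0]$ be the smallest index in the list. If $u\ge u_1$, some index $u'$ lies in $(u/2,u]$. Then $J(u')\le2J(u)$, by Lemma~\ref{lem:mono} and because $\nq{S_u}$ increases with $u$. So $\Psi\le CJ(u)$. If $u<u_1$, we use~\eqref{eq:smallu} and $u_1\le\|A'\|_1/a_d$ to get
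\[
 \frac{u_1}s\,\tau([a_d],u_1)\le\frac{5u_1a_d}{\|A'\|_1}\,\tau(A',u_1)\le5\,\tau(A',u_1).
\]
Hence $\Psi\le6\,\tau(A',u_1)\le C\Phi^*(A',u_1)\le C\Phi^*(A',u)\le CJ(u)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
With probability at least $1-\delta$, the error is at most $\ee\cdot\err_q(p)\le C\opt_q(A,s)$. For any $p'$, integrating the matrix Bernstein tail bound shows that $\err_q(p')$ is at most $C$ times the right side of~\eqref{eq:bern}. This proves the first claim. For the second, $\opt_q(A,s)\le C\zeta(A,s)$, and~\eqref{eq:size} gives
\[
 F(\zeta)\le\frac{4L\|A\|_1}\zeta+\frac{\sum_vr_v^2+L\|A\|_F^2}{\zeta^2}.
\]
At $\zeta=\zeta(A,s)$, one of these two terms is at least $s/2$.
\end{proof}

\section{Examples}\label{sec:examples}

\noindent{\bf Line norms do not suffice.} A Data matrix in~\cite{AKL} is one with $\min_ir_i\ge\max_jc_j$, $\|A\|_1^2\ge50m\|A\|^2$ and $m\ge50$. Let $A$ be block diagonal with two blocks: the $t\times t$ identity, and the $t^2\times t^2$ matrix with all entries $t^{-2}$. Then $m=n=t+t^2$, every line has L1 norm $1$, and $\|A\|=1$. So $A$ is a Data matrix for large $t$. Take $s=\lceil n\log n\rceil$ and $q=1$.

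At $\zeta=1/\sqrt{\log n}$, the L1 term and the line terms of $F$ total $O(n\log n)$ by~\eqref{eq:size}. On the large block $g=O(1)$, and the $g$-terms of the identity block total $O(t\log^2n)$. So $F(\zeta)=O(s)$, and
\[
 \opt_1(A,s)=O(1/\sqrt{\log n}).
\]

On this matrix, every rule of the form $p_{ij}=|A_{ij}|\,h(r_i,c_j)$ is plain L1 sampling. This includes the distribution of~\cite{AKL}, and that of~\cite{BKKS} when used with replacement. Each entry of the identity block then has intensity $\lambda=s/n\le2\log n$. Apply Lemma~\ref{lem:tail} with $a$ a large constant and $\kappa=\lambda/a$. For large $n$ it gives $\Pr[S_\lambda/\lambda\ge2/a]\ge n^{-1/4}/16$. There are $t\asymp\sqrt n$ such independent entries, so Lemma~\ref{lem:transfer}(b) gives $\err_1(p)=\Omega(1)$. All these rules therefore lose a factor $\Omega(\sqrt{\log n})$.

\medskip
\noindent{\bf Quantiles depend on signs.} Let $t$ be a power of two, $s=20t^3$ and $\delta=1/20$. Consider block diagonal matrices with $10s$ blocks of size $t\times t$ and entries $\pm1$. A distribution $p$ that depends only on the magnitudes gives some block probability at most $1/(10s)$. Make that block all ones, and make the others Hadamard matrices. With probability at least $0.9$ the block is never sampled, so $Q_\delta(p)\ge t$.

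Sampling uniformly from that block alone gives it expected squared Frobenius error at most $t^4/s=t/20$. The other blocks have norm $\sqrt t$. So this distribution has $Q_\delta\le\sqrt t$. Thus no rule that sees only magnitudes is competitive for quantiles, although such a rule is optimal for moments.

\appendix

\section{Sampling from a Stream}

We prove Theorem~\ref{thm:stream}. The reservoir sampler of~\cite[Appendix A]{AKL} draws $T$ independent samples from a weighted stream, each with probability proportional to weight. It uses one pass, $\tilde O(T)$ space and $O(1)$ operations per item.

\medskip\noindent{\bf Two passes.} Let $\bar a_e$ be $a_e$ rounded up to a power of two. In the first pass, record the line norms, the largest entry, and the L1 mass of the entries with each value of $\bar a_e$. Define $\bar\lambda$ and $\bar F$ by replacing $g(a_e/\zeta)$ with $g(\bar a_e/\zeta)$. The recorded data determine $\bar F$ for every call in Algorithm~\ref{alg:main}. Since $F(\zeta)\le\bar F(\zeta)\le F(\zeta/2)$, the solution of $\bar F(\bar\zeta)=u$ satisfies
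\[
 F(\bar\zeta)\le u,\qquad \zeta(M,u)\le\bar\zeta\le2\,\zeta(M,u).
\]
The intensities $\bar\lambda(\bar\zeta)$ sum to $u$ and dominate $\lambda(\bar\zeta)$. By~\eqref{eq:upper} and Lemma~\ref{lem:mono}, using them changes only the constants in Theorem~\ref{thm:main}. In the second pass, each probability is computed in $O(1)$ operations and handed to the reservoir sampler.

\medskip\noindent{\bf One pass.} The difficulty is that a line may turn out to be heavy after its first entries have gone by. We oversample using the line norms seen so far, and thin the sample at the end.

Hold back the largest entry seen so far, and release it into the stream when a larger one arrives. The entry held at the end is copied exactly into $B$. The released entries form $A'$, and all quantities below refer to $A'$ with budget $u=s$. When $e$ is released, let $z_e$ be the sum of the current L1 norms of its row and its column, each including $e$. Run two independent reservoir samplers with $T=\lceil2Ls\rceil$ samples each, one with weights $a_e$ and one with weights $a_ez_e$. Store $z_e$ with each sample, and record the same data as above.

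At the end compute $\bar\zeta$, and choose units so that $\bar\zeta=1$. Put
\[
 \hat\lambda_e=2La_e(1+z_e),\qquad\lambda_e=\min\{\lambda_e(1),\hat\lambda_e\}.
\]
By~\eqref{eq:size}, $\sum_e\hat\lambda_e\le2L(\|A'\|_1+\sum_vr_v^2)\le2LF(1)\le T$. Put each list of samples in random order. In round $t\le T$, select the $t$-th sample of the first list with probability $2L\sum a_e/T$, that of the second with probability $2L\sum a_ez_e/T$, and otherwise nothing. Accept a selected entry $e$ with probability $\lambda_e/\hat\lambda_e$, and in that case add $A_e/\lambda_e$ to $B_e$.

The rounds are independent, and each accepts $e$ with probability $\lambda_e/T$. So $B$ is unbiased and has at most $1+\sum\lambda_e\le s+1$ non-zeros in expectation. The proof of Lemma~\ref{lem:transfer}(a), with $T$ rounds, gives $\nq{A-B}\le4\Phi(A',\lambda)$.

We check the hypotheses of Lemma~\ref{lem:upper}. Since $g(a_e)\le L(1+a_e)$ and $z_e\ge a_e$, we have $w_e\le\min\{1,1/g(a_e)\}$. In the sum over a line $v$, the entries with $\lambda_e=\lambda_e(1)$ contribute at most $1$, by~\eqref{eq:key}. The others have $w_e\le1/(2L)$, and so contribute at most
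\[
 \ee^{1/16}\sum_{e\ni v}\frac{a_e}{2L(1+z_e)}\le\frac1L\int_0^{r_v}\frac{dx}{1+x}\le\frac{\log(1+\sqrt s)}L\le1 ,
\]
where we used $r_v^2\le F(1)\le s$. In the original units, $\nq{A-B}\le C\zeta(A',s)\le C\Phi^*(A',s)$. By~\eqref{eq:poisson} and Lemma~\ref{lem:mono}, every score in Algorithm~\ref{alg:main} is at least $c\,\Phi^*(A',s)$. Theorem~\ref{thm:main} completes the proof. \qed

\section{Quantiles of the Error}

We prove Theorem~\ref{thm:quantile}. For the upper bound, sample from $A_K$ and apply Markov's inequality.

For the lower bound, scale $A$ and suppose that $\Pr[\|A-B\|>1]\le\delta$. We must find $K$ with $\|A-A_K\|+\opt_q(A_K,s)\le C$. Let $Y_t,Y_t'$ be as in Lemma~\ref{lem:transfer}. Then $\Pr[\|\sum(Y_t-Y_t')\|>2]\le2\delta$, so L\'evy's inequality gives
\[
 \Pr[\|Y_1-Y_1'\|\le2]^s=\Pr\big[\max_t\|Y_t-Y_t'\|\le2\big]\ge1-4\delta\ge4/5 .
\]
Hence $Y_1$ has a value $y$ such that $\rho=\Pr[\|Y_1-y\|\le2]$ satisfies $\rho^s\ge4/5$. In particular, $1/\rho-1\le1/(4s)$. Let $K$ consist of the positions $e$ with $p_e>0$ whose value $y_e$ lies within distance $2$ of $y$.

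Let $\tilde B$ be $B$ conditioned on all draws lying in $K$. Then $\Pr[\|A-\tilde B\|>1]\le5\delta/4$, and $\rho\tilde B$ is the sketch of $A_K$ drawn from $p/\rho$. Let $W$ be the difference of two independent copies of $\tilde B$. It is a sum of i.i.d.\ symmetrically distributed terms of norm at most $4$, and $\Pr[\|W\|>2]\le5\delta/2$.

We use the stopping argument of Hoffmann-J{\o}rgensen (see~\cite[Chapter 6]{LT}). Let $W^*$ be the largest norm of a partial sum of $W$. By L\'evy's inequality, $\Pr[W^*>2]\le5\delta$. When a partial sum first exceeds a level $x\ge0$ in norm, its norm is at most $x+4$. So $\Pr[W^*>x+6]\le5\delta\Pr[W^*>x]$. As $5\delta\le\delta^{1/3}=\ee^{-q/3}$, we get $\Pr[\|W\|>6j]\le\ee^{-qj/3}$, and
\[
 \nq{\tilde B-A_K/\rho}\le\nq W\le6\sum_{j\ge0}(j+1)\ee^{-j/3}\le C .
\]
This shows that $\opt_q(A_K,s)\le C$. By Markov's inequality, some outcome of $\tilde B$ is within $1$ of $A$ and within $C$ of $A_K/\rho$. So $\|A-A_K/\rho\|\le C$.

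It remains to bound $(1/\rho-1)\|A_K\|$. If $|K|=1$, this is the magnitude of an entry of $A-A_K/\rho$, hence at most $C$. If $|K|\ge2$, the values $y_e$ for $e\in K$ occupy different positions and are within $4$ of each other, so each has norm at most $4$. Then $\|A_K\|\le s\sum_{e\in K}p_e\|y_e\|\le4s$, and $(1/\rho-1)\|A_K\|\le1$. In both cases $\|A-A_K\|\le C$. \qed

\end{document}
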